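\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}_{[#1]}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ow}{\overline{w}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Extremal dependence structures for a two-station queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The waiting times of a server who alternates between two stations obey $W_n=\max\{0,X_n-W_{n-1}\}$, where $X_n$ is a preparation time minus the preceding service time. We prove that for independent $X_n$ with arbitrary, different distributions of finite mean, the expected total wait is at least the sum of the steady-state mean waits of the corresponding i.i.d.\ systems. The inequality extends to all finite exponential moments. Hence, among all stationary modulations of a given finite mix of preparation distributions and a given finite mix of service distributions, a frozen one minimises the mean wait, and the minimum is the value of a transportation problem. If $X_n\leqslant0$ has positive probability in every state, we determine the cost of a changing environment up to sharp constants. If the preparation times are mixtures of exponentials, a modulation of period two is the worst. In contrast, if every preparation distribution is tied to its own service distribution, it is undecidable whether some modulation with given frequencies brings the mean wait below a given level.
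\end{abstract}

\section{Introduction}
Two stations, each with an unlimited supply of customers, share one server, who visits them in turn. A station prepares its next customer while the server is away, and the server has to wait if he returns too early. Write $B_n$ and $A_n$ for the preparation time and the service time of the $n$-th customer, and $W_n$ for the wait that precedes this service. Then
\begin{equation}\label{rec}
W_n=\max\{0,X_n-W_{n-1}\},\qquad X_n=B_n-A_{n-1}.
\end{equation}
The model describes a picker who works two carousels. Its throughput is the reciprocal of the sum of the mean service time and the mean wait. For i.i.d.\ input see \cite{park,vlasiou07,va05}.

Vlasiou, Adan and Boxma \cite{vab} let a Markov chain select the distributions of $A_n$ and $B_n$, and find the waiting-time distribution for exponential and mixed-Erlang preparation times. They then fix the mix of distributions and vary the dependence. In their examples autocorrelation lengthens the wait, whereas the analogous experiments for Lindley's recursion \cite{ak} point the other way. This raises the question of how small and how large the mean wait can be made by dependence alone, and by which structures. It is also a question of design, since whoever releases the orders to the carousels chooses their sequence.

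Our main result, Theorem~\ref{th:main}, is an inequality for finitely many customers. Let $w(F)$ be the steady-state mean wait when the $X_n$ are i.i.d.\ with distribution $F$. If $W_0=0$ and $X_1,\ldots,X_n$ are independent, with any distributions $F_1,\ldots,F_n$ of finite mean, then
\begin{equation}\label{eq:intro}
\e[W_1+\cdots+W_n]\geqslant w(F_1)+\cdots+w(F_n).
\end{equation}
Running each distribution in one batch attains this bound up to one customer per batch. Thus no interleaving that is fixed in advance beats batching in the long run. The same is true under every exponential utility for which the expectations are finite. The proof needs no formula for $w(F)$, and the statement is false for three stations.

It follows that, for given finite mixes of service and of preparation distributions, the best of all stationary environments is a frozen one (Theorem~\ref{th:best}). If $X_n\leqslant0$ is possible in every state, the long-run excess over the bound \eqref{eq:intro} is determined, up to sharp constants, by the joint law of two consecutive distributions $F_n,F_{n+1}$ (Theorem~\ref{th:cost}). If the preparation times are mixtures of exponentials, an environment of period two is the worst (Theorem~\ref{th:worst}). The periodic chain in the first example of \cite{vab} turns out to be the worst case for its mix, while a very persistent chain on the same states approaches the best case.

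In these extremal problems any service distribution may be combined with any preparation distribution. Suppose instead that the cross-correlation is prescribed, so that each type of customer comes with both. Batching is still optimal if one of the two distributions is common to all types, or if both are scaled by similarly ordered factors. In general, however, no algorithm can decide whether the optimal mean wait is below a given level (Theorem~\ref{th:undec}).

For Lindley's recursion with doubly stochastic Poisson arrivals, comparisons of this kind go back to Ross \cite{ross}. Rolski \cite{rolski} proved that there the frozen environment is the \emph{worst}; see \cite{br,leskela,shmalo} for later work. The usual tool is supermodular ordering. It does not give \eqref{eq:intro}, because the total wait is neither supermodular nor submodular, and because the $F_k$ need not be comparable. We use reflection instead. The idea of repeated reflection comes from the chessboard estimates of statistical mechanics \cite{fils}; here it is applied to a sequence of distributions, the mirror image being sampled independently. The link between \eqref{rec} and maximum-weight independent sets is known \cite{gns}. Deterministic scheduling of two machines with a common server is NP-hard \cite{hps}. Undecidability is known for the stability of certain queueing systems \cite{gamarnik} and for unobserved Markov decision processes \cite{mhc}, even ergodic ones \cite{clsz}. What we add is that the scalar recursion \eqref{rec} already has this property.

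Section~\ref{s:free} contains the inequality, the extremal environments and some numerical examples. Section~\ref{s:tied} contains the undecidability result.

\section{Modulated preparation and service times}\label{s:free}
Unless stated otherwise, $W_0=0$. Put $S_n=W_1+\cdots+W_n$ and $S_0=S_{-1}=0$. By \eqref{rec} we have $S_n=\max\{S_{n-1},S_{n-2}+X_n\}$. Hence $S_n=S(X_1,\ldots,X_n)$, where
\begin{equation}\label{eq:S}
S(x_1,\ldots,x_n)=\max\Bigl\{\sum_{k\in U}x_k:\ U\subseteq\{1,\ldots,n\}\text{ contains no two consecutive integers}\Bigr\}.
\end{equation}
For finite sequences $x$ and $y$, write $xy$ for their concatenation, $\bar y$ for the reversal of $y$, and $W(x)$ for the last wait produced by the input $x$. For the empty sequence, $S=W=0$. From \eqref{eq:S},
\[
S(\bar x)=S(x),\qquad \max\{S(x),S(y)\}\leqslant S(xy)\leqslant S(x)+S(y).
\]
Deleting the last entry of $x$ lowers $S(x)$ by $W(x)$. An admissible set for $x\bar y$ omits at least one of the two entries at the junction. An admissible set for $x\,t\,\bar y$, with $t$ a single entry, omits either $t$ or both its neighbours. Therefore
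\begin{align}
S(x\bar y)&=S(x)+S(y)-\min\{W(x),W(y)\},\label{eq:cut}\\
S(x\,t\,\bar y)&=S(x)+S(y)+\bigl(t-W(x)-W(y)\bigr)^+.\label{eq:cut2}
\end{align}

If $\{X_n\}$ is stationary and $\e[X_1^+]<\infty$, then $\ow=\lim_n\e[S_n]/n$ exists by subadditivity, and
\begin{equation}\label{eq:sandwich}
\frac{\e[S_n]}{n+1}\leqslant\ow\leqslant\frac{\e[S_n]}{n}.
\end{equation}
The lower bound follows by applying \eqref{eq:cut2} to stretches of $n$ customers separated by single customers. An initial wait $W_0\geqslant0$ replaces $X_1$ by $X_1-W_0$. This cannot increase $S_n$, and it lowers $S_n$ by at most $X_1^+$. So $\ow$ is the mean of every stationary solution of \eqref{rec}. We call it the \emph{mean wait}.

\subsection{A lower bound for arbitrary distributions}
Fix a real number $\theta$. For a non-negative random variable $Y$ let
\[
\e_\theta[Y]=\theta^{-1}\log\e[\mathrm{e}^{\theta Y}]\quad(\theta\neq0),\qquad \e_0[Y]=\e[Y].
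\]
This functional is monotone, and it is additive over independent summands. We consider only distributions of $X$ for which $\e_\theta[X^+]<\infty$.

A \emph{word} is a finite sequence $\alpha=F_1\cdots F_n$ of such distributions. We put $\Phi(\alpha)=\e_\theta[S(X_1,\ldots,X_n)]$, where the $X_k$ are independent with distributions $F_k$. Then $\Phi$ is finite, subadditive and invariant under reversal, and it does not decrease when a word is extended at either end. In particular, we may define
\[
w_\theta(F)=\lim_{n\to\infty}\frac{\Phi(F^n)}{n}=\inf_{n\geqslant1}\frac{\Phi(F^n)}{n},\qquad w(F)=w_0(F),
\]
where $F^n$ is the word made of $n$ letters $F$.

\begin{lemma}[Reflection]\label{lem:refl}
For all words $\alpha$ and $\beta$ we have $2\Phi(\alpha\bar\beta)\geqslant\Phi(\alpha\bar\alpha)+\Phi(\beta\bar\beta)$.
\end{lemma}
\begin{proof}
Let $S$ and $W$ be the total and the last wait under $\alpha$, and put
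\[
u_\alpha(t)=\frac{\e[\mathrm{e}^{\theta S}\,;W>t]}{\e[\mathrm{e}^{\theta S}]},\qquad
q_{\alpha\beta}=\int_0^\infty \mathrm{e}^{-\theta t}u_\alpha(t)u_\beta(t)\dd t .
\]
Use \eqref{eq:cut}, the independence of the two halves, and the identity $\mathrm{e}^{-\theta m}=1-\theta\int_0^m\mathrm{e}^{-\theta t}\dd t$. This gives
\[
\Phi(\alpha\bar\beta)=\Phi(\alpha)+\Phi(\beta)+\psi(q_{\alpha\beta}),
\]
where $\psi(q)=\theta^{-1}\log(1-\theta q)$ for $\theta\ne0$, and $\psi(q)=-q$ for $\theta=0$. Since $\Phi$ is finite, $q_{\alpha\beta}$ is finite and $1-\theta q_{\alpha\beta}>0$.

Let $a=q_{\alpha\alpha}$ and $b=q_{\beta\beta}$. The Cauchy--Schwarz inequality gives $q_{\alpha\beta}\leqslant\sqrt{ab}$, and $\psi$ is decreasing. So it suffices to show that $2\psi(\sqrt{ab})\geqslant\psi(a)+\psi(b)$. For $\theta=0$ this reads $2\sqrt{ab}\leqslant a+b$. For $\theta\neq0$ it holds because
\[
(1-\theta\sqrt{ab})^2-(1-\theta a)(1-\theta b)=\theta(\sqrt a-\sqrt b)^2
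\]
is zero or has the sign of $\theta$.
\end{proof}

\begin{theorem}[Batching inequality]\label{th:main}
Let $\theta$ be real, and let $X_1,\ldots,X_n$ be independent, with distributions $F_1,\ldots,F_n$ and with $\e_\theta[X_k^+]<\infty$. Then
\begin{equation}\label{eq:main}
\e_\theta[W_1+\cdots+W_n]\geqslant\sum_{k=1}^n w_\theta(F_k).
\end{equation}
If equal distributions occupy consecutive places, the two sides differ by at most $\sum_F w_\theta(F)$, the sum being over the distinct distributions that occur.
\end{theorem}
\begin{proof}
Fix a word $\alpha$ and a distribution $F$, and put $r_k=\frac12\Phi(\alpha F^{2k}\bar\alpha)$ for $k\geqslant0$. Lemma~\ref{lem:refl}, applied to the words $\alpha F^{k+1}$ and $\alpha F^{k-1}$, gives $2r_k\geqslant r_{k+1}+r_{k-1}$ for $k\geqslant1$. So the sequence $\{r_k\}$ is concave. Moreover, $r_k\geqslant\frac12\Phi(F^{2k})\geqslant kw_\theta(F)$. Hence
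\[
r_1-r_0\geqslant\frac{r_k-r_0}{k}\geqslant w_\theta(F)-\frac{r_0}{k}.
\]
Letting $k\to\infty$, we obtain
\[
\tfrac12\Phi(\alpha F\,\overline{\alpha F})\geqslant\tfrac12\Phi(\alpha\bar\alpha)+w_\theta(F).
\]
Start from the empty word and append $F_1,\ldots,F_n$ one at a time. For $\gamma=F_1\cdots F_n$ this yields $\frac12\Phi(\gamma\bar\gamma)\geqslant\sum_kw_\theta(F_k)$. Since $\Phi(\gamma\bar\gamma)\leqslant2\Phi(\gamma)$, inequality \eqref{eq:main} follows.

By \eqref{eq:cut2} we have $\Phi(F^{k(m+1)})\geqslant k\Phi(F^m)$, so that $\Phi(F^m)\leqslant(m+1)w_\theta(F)$. Summing this over the batches and using subadditivity proves the last assertion.
\end{proof}

From now on $\theta=0$. Let $\{F_n\}_{n\in\mathbb{Z}}$ be a stationary random sequence that takes its values in a finite set of distributions with finite means. Given this sequence, let the $X_n$ be independent with distributions $F_n$. Applying Theorem~\ref{th:main} conditionally gives
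\begin{equation}\label{eq:frozen}
\ow\geqslant\e[w(F_1)].
\end{equation}

\begin{remark}
Taking the $F_n$ i.i.d.\ in \eqref{eq:frozen} shows that $w(F)$ is concave in $F$ with respect to mixing. Note also that only the difference $B_n-A_{n-1}$ enters. Theorem~\ref{th:main} and \eqref{eq:frozen} therefore allow any joint distribution of a service time and the next preparation time, as in the second model of \cite{vab}.
\end{remark}

\subsection{The best dependence structure}
Fix finitely many service distributions $F_{A|i}$ and preparation distributions $F_{B|j}$ on $[0,\infty)$, all with finite means. An \emph{environment} is a stationary sequence $Z_n=(I_n,J_n)$. Given the environment, all the $A_n$ and $B_n$ are independent, with distributions $F_{A|I_n}$ and $F_{B|J_n}$. The \emph{mix} is the pair formed by the law of $I_0$ and the law of $J_0$.

We call an environment \emph{frozen} if $Z_n$ does not depend on $n$. We call it \emph{Markov-modulated} if it is a function of a finite, irreducible, aperiodic Markov chain; this is the first model of \cite{vab}. We call it \emph{tied} if $I_n=J_n$ for all $n$, and the common value is then the \emph{type} of the $n$-th customer. Let $F_{ij}$ be the distribution of $B-A$ for independent $A\sim F_{A|i}$ and $B\sim F_{B|j}$.

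\begin{theorem}[Best environment]\label{th:best}
\textup{(a)} Over all environments with a given mix,
\[
\min\ow=\min_\pi\sum_{i,j}\pi_{ij}\,w(F_{ij}),
\]
where $\pi$ runs through the probability distributions on pairs $(i,j)$ whose marginals form the mix. The minimum is attained by a frozen environment, and it is the infimum over the Markov-modulated ones.

\textup{(b)} Suppose that all $F_{A|j}$ are equal, or that all $F_{B|j}$ are equal, or that $F_{A|j}$ and $F_{B|j}$ are the distributions of $a_jA$ and $b_jB$, with $0<a_1\leqslant a_2\leqslant\cdots$ and $0<b_1\leqslant b_2\leqslant\cdots$. Then the minimum of $\ow$ over all tied environments with type frequencies $\varpi_j$ is $\sum_j\varpi_jw(F_{jj})$.
\end{theorem}
\begin{proof}
(a) Given the environment, the $X_n$ are independent with distributions $F_{I_{n-1}J_n}$. The lower bound is \eqref{eq:frozen}, with $\pi$ the law of $(I_0,J_1)$. The frozen environment with $Z_0\sim\pi$ has mean wait $\sum\pi_{ij}w(F_{ij})$, so the bound is attained.

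Now consider the chain on the support of $\pi$ that redraws its state from $\pi$ with probability $\varepsilon$ at every step. As $\varepsilon\to0$, its finite-dimensional distributions converge to those of the frozen environment. By \eqref{eq:sandwich}, $\ow$ is continuous under such convergence.

(b) The frozen tied environment has the stated mean wait. By (a), it suffices to show that the diagonal coupling $\pi_{jj}=\varpi_j$ is a minimiser. In the first two cases all couplings have the same cost.

In the third case, let $w(a,b)$ be the mean wait for the i.i.d.\ input $bB_n-aA_{n-1}$. By \eqref{eq:S} it is convex and positively homogeneous, so $w(a,b)=b\,\phi(a/b)$ with $\phi$ convex. For $a<a'$, the difference
\[
w(a',b)-w(a,b)=\int_a^{a'}\phi'(s/b)\dd s
\]
is then non-increasing in $b$. The cost is thus submodular, and such a cost is minimised by the comonotone coupling \cite{tchen}. Here that coupling is the diagonal one.
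\end{proof}

\subsection{The cost of a changing environment}
We now estimate the gap in \eqref{eq:frozen}. If $F$ has mass on $(-\infty,0]$, let $g_F(x)=\p[W>x]$ be the steady-state tail for i.i.d.\ input with distribution $F$. Norms and inner products are those of $L^2(0,\infty)$.

\begin{theorem}[Two-sided estimate]\label{th:cost}
In the setting of \eqref{eq:frozen}, suppose that every $F_n$ gives mass at most $p<1$ to $(0,\infty)$. Put $\mathcal D=\frac12\e\|g_{F_1}-g_{F_2}\|^2$. Then
\[
\frac{1-p}{1+p}\,\mathcal D\leqslant\ow-\e[w(F_1)]\leqslant\frac{1+p}{1-p}\,\mathcal D .
\]
\end{theorem}
\begin{proof}
Almost surely $X_k\leqslant0$ for infinitely many negative $k$. Setting $W_k=0$ at these times defines a stationary solution of \eqref{rec}. Conditionally on the whole sequence $\{F_k\}$, let $u_n(x)$ and $h_n(x)$ be the probabilities that $W_n>x$ and that $X_n>x$. Write $g_n=g_{F_n}$. Both $u_n$ and $g_n$ are bounded by $h_n$, which is bounded and integrable. Define
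\[
(H_nf)(x)=\int_{(x,\infty)}f(y-x)\,F_n(\mathrm dy),\qquad x>0 .
\]
For $y>0$, the map $f\mapsto f(y-\cdot)\ind{\cdot<y}$ is a self-adjoint contraction. So $H_n$ is self-adjoint, with norm at most $p$. Fubini's theorem gives $\int_0^\infty H_nf=\langle h_n,f\rangle$ for $f\in L^2$. From \eqref{rec} we have, almost everywhere,
\[
u_n=h_n-H_nu_{n-1},\qquad g_n=h_n-H_ng_n .
\]
Put $a_n=u_{n-1}-g_n$ and $b_n=u_n-g_n$, so that $b_n=-H_na_n$. Then
\begin{align*}
\int_0^\infty b_n&=-\langle g_n+H_ng_n,a_n\rangle=\langle g_n,b_n-a_n\rangle\\
&=\tfrac12\bigl(\|u_n\|^2-\|u_{n-1}\|^2\bigr)+\tfrac12\bigl(\|a_n\|^2-\|b_n\|^2\bigr).
\end{align*}
Let $a=(\e\|a_n\|^2)^{1/2}$ and $b=(\e\|b_n\|^2)^{1/2}$. Taking expectations and using stationarity, we find
\[
\ow-\e[w(F_1)]=\tfrac12(a-b)(a+b).
\]
Since $b\leqslant pa$, we have $a-b\geqslant\frac{1-p}{1+p}(a+b)$. Since $g_n-g_{n+1}=a_{n+1}-b_n$, the triangle inequality gives $a-b\leqslant\sqrt{2\mathcal D}\leqslant a+b$. Both bounds follow.
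\end{proof}

\begin{remark}[Sharpness]
Let $X_n$ equal $1$ with probability $p_n$ and $0$ otherwise. All the functions above are then constant on $(0,1)$ and vanish beyond it, with $g_n=p_n/(1+p_n)$ and $a_{n+1}=-p_na_n+g_n-g_{n+1}$. Choose
\[
g_n=\frac{p}{1+p}-\varepsilon+\varepsilon\cos\frac{2\pi(n+U)}{T},
\]
with $U$ uniform on $\{1,\ldots,T\}$. As $\varepsilon\to0$, the ratio of the gap to $\mathcal D$ tends to $(1-p^2)/|p+\mathrm e^{2\pi\mathrm i/T}|^2$. Taking $T=2$ and $T\to\infty$ shows that neither constant can be improved.
\end{remark}

\subsection{The worst dependence structure}
Lemma~\ref{lem:refl} reflects between two customers. If the preparation times are mixtures of exponentials, reflecting through a customer gives an inequality in the opposite direction.

\begin{theorem}[Worst environment]\label{th:worst}
Let every $F_{B|j}$ be a mixture of exponential distributions, the $F_{A|i}$ being arbitrary. Over all environments with a given mix, the maximum of $\ow$ is attained by an environment with $Z_{n+2}=Z_n$ for all $n$.
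\end{theorem}
\begin{proof}
We use only words in the letters $F_{ij}$. If $B$ is exponential with rate $\mu$ and $t\geqslant0$, then $\e[(B-A-t)^+]=\mu^{-1}\e[\mathrm e^{-\mu A}]\mathrm e^{-\mu t}$. So for each letter $F$ there is a finite positive measure $\nu$ such that $\e[(X-t)^+]=\int\mathrm e^{-\mu t}\nu(\mathrm d\mu)$ for $X\sim F$. Let $\omega_\alpha$ be the Laplace--Stieltjes transform of the last wait under $\alpha$. By \eqref{eq:cut2},
\[
\Phi(\alpha F\bar\beta)=\Phi(\alpha)+\Phi(\beta)+\int\omega_\alpha(\mu)\omega_\beta(\mu)\,\nu(\mathrm d\mu).
\]
Define $\Psi(\alpha F)=\frac12\Phi(\alpha F\bar\alpha)$. Since $2\omega_\alpha\omega_\beta\leqslant\omega_\alpha^2+\omega_\beta^2$, we get
\begin{equation}\label{eq:refl2}
\Phi(\alpha F\bar\beta)\leqslant\Psi(\alpha F)+\Psi(\beta F).
\end{equation}

Let $v(F,G)=\lim_k\Phi((FG)^k)/(2k)$, and let $\gamma_k$ be the word $\alpha F$ followed by the first $k$ letters of $GFGF\cdots$. For $k\geqslant1$ we can write $\gamma_{k-1}=\beta K$, $\gamma_k=\beta KK'$ and $\gamma_{k+1}=\gamma_kK$, where $\{K,K'\}=\{F,G\}$. Then \eqref{eq:refl2} gives
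\[
2\Psi(\gamma_k)=\Phi(\gamma_kK\bar\beta)\leqslant\Psi(\gamma_{k+1})+\Psi(\gamma_{k-1}).
\]
So $\Psi(\gamma_k)$ is convex in $k$. By subadditivity it is at most $kv(F,G)+o(k)$. Its first increment is therefore at most $v(F,G)$; that is, $\Psi(\alpha FG)\leqslant\Psi(\alpha F)+v(F,G)$. Iterate this, and use \eqref{eq:refl2} with $\beta$ empty, to obtain
\[
\Phi(F_1\cdots F_n)\leqslant\Psi(F_1)+\Psi(F_n)+\sum_{k=1}^{n-1}v(F_k,F_{k+1}).
\]
Hence every environment satisfies $\ow\leqslant\e[v(F_{I_0J_1},F_{I_1J_2})]$.

Now draw $(I_0,J_1,I_1,J_2)$ once from the given environment, and alternate for ever between the states $(I_0,J_2)$ and $(I_1,J_1)$, a fair coin deciding the phase. The new environment has the same mix, and its mean wait equals this upper bound. Finally, the laws of the environments of period two with the given mix form a compact polytope on which $\ow$ is linear, so the maximum is attained.
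\end{proof}

\begin{remark}[Ordered distributions]\label{rem:ordered}
Suppose instead that the $F_{A|i}$ and the $F_{B|j}$ are stochastically increasing in their indices. Then a classical argument identifies a worst environment. By \eqref{eq:cut2}, $S$ is convex in $x_k$, and its increments in $x_k$ are non-increasing in the entries at odd distance from $k$ and non-decreasing in those at even distance; compare \cite{shapley}. Representing $A_k$ and $B_k$ by their quantile functions, we see that the conditional mean of $S_n$ is supermodular in the variables $(-1)^kI_k$ and $(-1)^kJ_k$. For given marginals, the expectation of a supermodular function is largest under the comonotone coupling \cite{tchen}. So it is worst to draw one uniform variable $U$, and to take for $I_k$ and $J_k$ the $U$-quantiles at one station and the $(1-U)$-quantiles at the other.
\end{remark}

\subsection{Numerical examples}
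\noindent\textbf{First example.} We take the mix of \cite[Section 2.3]{vab}, with their parameter $u$ equal to $1$. All times are exponential. The mean service time is $1$ or $0.01$, and the mean preparation time is $2$ or $0.1$, each with frequency $1/2$. By \cite[Theorem 1]{vab}, the i.i.d.\ system with mean service time $a$ and mean preparation time $b$ has mean wait $2b^2/(2a+3b)$. This formula and the same theorem give the following values of $\ow$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & frozen & i.i.d.\ states & period two\\
\hline
positive cross-correlation & 0.531 & 0.724 & 0.995\\
negative cross-correlation & 0.669 & 0.673 & 0.673\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{th:best} and Remark~\ref{rem:ordered}, the two ends of the first row are the minimum and the maximum over all environments with this mix. The increase seen in the first example of \cite{vab} thus comes from the alternation of the states. Strong positive autocorrelation has the opposite effect.

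\medskip
\noindent\textbf{Second example.} Batching need not be optimal with three stations. For zero service times the recursion is then $W_n=(B_n-W_{n-1}-W_{n-2})^+$. Let $B_n$ equal $1$ with probability $p_n$ and $0$ otherwise. Then $\e[W_n]=p_n(1-\e[W_{n-1}]-\e[W_{n-2}])$, and a constant $p$ gives the mean wait $p/(1+2p)$. Equally long batches with $p=3/4$ and $p=1$ therefore give $19/60$. For the periodic pattern $(3/4,3/4,1,1)$, the four long-run means are $9/34$, $12/34$, $13/34$ and $9/34$. Their average is $43/136$, which is less than $19/60$.

\section{Service times tied to the preparation times}\label{s:tied}
Theorem~\ref{th:best}(b) solves the problem for tied environments under some conditions on the types. In this section we show that without such conditions it has no exact algorithmic solution. The reason is that the distribution of the wait can store a vector, to which later customers apply prescribed matrices.

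\subsection{Simulating a linear system}
\begin{lemma}\label{lem:sim}
Let $d\geqslant1$, and put $R=3d+6$, $P=2R+1$ and $K=R^2$. Let $C_0,\ldots,C_s$ be rational $d\times d$ matrices, and let $b_0,\ldots,b_s$ and $\eta\neq0$ be vectors in $\mathbb Q^d$. For every rational $\delta>0$ below a computable positive bound, one can compute rational probability distributions $F_0,\ldots,F_s,G_1,\ldots,G_{P-1}$ on $\{1,\ldots,K\}$, a rational number $c_*$ and a distribution of $W_0\geqslant0$ with the following property.

Let $j_1,j_2,\ldots$ be any sequence in $\{0,\ldots,s\}$. Let $W_0,X_1,X_2,\ldots$ be independent, the $n$-th block of $P$ customers having the distributions $F_{j_n}G_1\cdots G_{P-1}$. Then the expected total wait in the $n$-th block is $c_*+\eta^\top x_{n-1}$, where
\begin{equation}\label{eq:lin}
x_0=0,\qquad x_n=\delta\,(C_{j_n}x_{n-1}+b_{j_n}).
\end{equation}
\end{lemma}
\begin{proof}
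Put $m=d+1$, so that $R=3m+3$.

\emph{Step 1: the distributions $G_1,\ldots,G_{P-1}$.} These $2R$ customers form rounds $t=0,\ldots,R-1$ of two customers each. Put $L_t=(R-1)(t+1)$. In an \emph{ordinary} round the two values of $X$ are $L_t+1$ and $L_t$. In a \emph{special} round they are $1$ and $L_t$. Each of the rounds $3,6,\ldots,3m$ is special with probability $1/2$, independently, and all other rounds are ordinary. Only the first customer of a round is random, so the $X$'s are independent.

Let the wait just before round $t$ be the integer $v\geqslant0$. Then \eqref{rec} gives:
\begin{center}
\begin{tabular}{lcc}
\hline
 & second wait of the round & sum of the two waits\\
\hline
ordinary round & $\min\{(v-1)^+,L_t\}$ & $L_t+\ind{v=0}$\\
special round & $L_t-\ind{v=0}$ & $L_t$\\
\hline
\end{tabular}
\end{center}

Suppose that the wait before round $0$ is $y^+$, with $y$ an integer. Let $\tau$ be the first special round, and put $\tau=R$ if there is none. For $t\leqslant\min\{\tau,R-1\}$, the wait before round $t$ is zero if and only if $y\leqslant t$. If no round is special, the last wait of the block is $0$. After a special round $t$, each ordinary round lowers $v$ by exactly one. Since $L_t-(R-1-t)=Rt>1$, the value $v=0$ does not occur again. So if $t$ is the last special round, the last wait of the block is $Rt$, except when $t$ is the only special round and $y\leqslant t$, in which case it is $Rt-1$.

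Put $\rho_i=3iR$, $\gamma_i=2^{-(m-i+1)}$ and $q=2^{-m}$. For $\bp$ in the box $\prod_{i=1}^m[0,\gamma_i]$, let $\Lambda_\bp$ be the distribution with mass $q$ at $0$, mass $p_i$ at $\rho_i$, and mass $\gamma_i-p_i$ at $\rho_i-1$. We have shown that the last wait has distribution $\Lambda_{\bp'}$, where
\begin{equation}\label{eq:out}
p_i'=\gamma_i-q\,\ind{y\leqslant3i}.
\end{equation}
The number of ordinary rounds with $v=0$ is $(\tau-y^+)^+$. So the expected sum of $y^+$ and the waits in all the rounds is
\[
c(y)=\sum_{t=0}^{R-1}L_t+\e[\max\{y,\tau\}].
\]

\emph{Step 2: the first customer of a block.} Let $\sigma_t$ be the signed measure with masses $1,-2,1$ at $t,t+1,t+2$. For a rational $m\times m$ matrix $N$, put
\[
F=\mathrm{Uniform}\{1,\ldots,K\}+\frac{\delta}{q}\sum_{i,k=1}^mN_{ik}\,\sigma_{\rho_k+3i}.
\]
Since $K=\rho_m+3R$, this is a probability distribution on $\{1,\ldots,K\}$ when $\delta$ is small. Let the block start with $X\sim F$, after a wait $V\sim\Lambda_\bp$. Then Step~1 applies with $y=X-V$.

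For a function $f$ on the integers, write $\Delta f(t)=f(t)-2f(t+1)+f(t+2)$. The $(i,k)$ term of $F$ contributes
\[
\frac\delta qN_{ik}\,\e[\Delta f(\rho_k+3i-V)]
\]
to $\e[f(y)]$. The argument $\rho_k+3i-V$ is always $0$ or $1$ modulo $3$.

For $f=c$ we have $\Delta c(t)=\p[\tau=t+1]$. This vanishes unless $t\equiv2\pmod 3$, so there is no contribution. For $f(y)=\ind{y\leqslant3l}$ with $1\leqslant l\leqslant m$, the function $\Delta f$ equals $1$ at $3l$, equals $-1$ at $3l-1$, and vanishes elsewhere. The argument $3l-1$ does not occur. The argument $3l$ requires $\rho_k-V=3(l-i)$. In that case $V$ is a multiple of $3$, hence of $3R$, and since $|l-i|<R$ we get $V=\rho_k$ and $l=i$. The total contribution to $\p[y\leqslant3l]$ is thus $(\delta/q)(N\bp)_l$.

The uniform part of $F$ contributes $(3l+\e[V])/K$ to this probability. Moreover, $\e[V]$ is a constant plus $\one^\top\bp$, where $\one$ is the vector of ones. Averaging \eqref{eq:out}, we find that the block maps $\bp$ to
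\begin{equation}\label{eq:map}
\bp'=\mathbf a-\frac qK\,\one\one^\top\bp-\delta N\bp,
\end{equation}
where the rational vector $\mathbf a$ depends only on $m$. The expected total wait in the block is $c_0+\ell^\top\bp$, where the rational number $c_0$ depends only on $m$, and
\[
\ell_k=\frac1K\sum_{x=1}^K\bigl(c(x-\rho_k)-c(x-\rho_k+1)\bigr)=\frac{\e[\tau]-K-1+\rho_k}{K}.
\]

\emph{Step 3: the choice of $N$.} For $N=0$, the affine map \eqref{eq:map} sends the box into itself, so it has a fixed point $\bp^*$ there. This point is unique and rational, because $\mathbf I+(q/K)\one\one^\top$ is invertible. By \eqref{eq:out} we have $p_m^*\geqslant\gamma_m-q>0$. So $\bp^*$ does not lie in the $d$-dimensional subspace $\one^\perp$ of $\mathbb Q^m$.

The vector $\ell$ is not a multiple of $\one$, so it defines a non-zero functional on $\one^\perp$. We can therefore choose a linear bijection $E:\mathbb Q^d\to\one^\perp$ with $\ell^\top E=\eta^\top$. Define $N_j$ by
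\[
N_jE=-EC_j,\qquad N_j\bp^*=-Eb_j,
\]
and let $F_j$ be the corresponding distribution. By \eqref{eq:map}, a block that starts with $F_j$ maps $\bp^*+Ex$ to $\bp^*+\delta E(C_jx+b_j)$. Its expected total wait is $c_*+\eta^\top x$, where $c_*=c_0+\ell^\top\bp^*$. Taking $W_0\sim\Lambda_{\bp^*}$ completes the proof.
\end{proof}

\subsection{Undecidability}
An instance of Post's correspondence problem consists of pairs $(u_1,v_1),\ldots,(u_s,v_s)$ of strings over $\{1,2\}$. A solution is a non-empty index string $j_1\cdots j_k$ with $u_{j_1}\cdots u_{j_k}=v_{j_1}\cdots v_{j_k}$. Whether a solution exists is undecidable \cite{post}, even for $s=5$ \cite{neary}.

\begin{theorem}[Tied environments]\label{th:undec}
Consider $66$ types, each with a constant integer service time and an integer-valued preparation time that has finite support and rational probabilities. No algorithm decides, from these data, rational frequencies $\varpi_j>0$ and a rational number $r$, whether some tied environment with these frequencies has $\ow<r$. The same holds if only periodic, or only Markov-modulated, tied environments are admitted.
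\end{theorem}
\begin{proof}
\emph{Step 1: the linear system.} We start from a standard encoding of the correspondence problem; compare \cite{bc}. For an index string $\omega$, let $U$ and $V$ be the integers whose ternary expansions are the two concatenations. Appending the index $j$ to $\omega$ multiplies the vector
\[
\bigl(U^2,\ UV,\ V^2,\ U,\ V,\ 1,\ \ind{\omega\text{ is empty}}\bigr)^\top
\]
by an integer matrix $T_j$. Let $\xi$ be this vector for the empty string. The quantity
\[
f(\omega)=2(U-V)^2-1+\ind{\omega\text{ is empty}}
\]
is the inner product of the vector with a fixed $\zeta$. It equals $0$ for the empty string, equals $-1$ for a solution, and is positive otherwise.

Take $d=8$, write $x=(x',x'')\in\mathbb Q^7\times\mathbb Q$, and put
\[
C_0x+b_0=(\xi,\zeta^\top x'),\qquad C_jx+b_j=(T_jx',0)\quad(1\leqslant j\leqslant s),\qquad\eta^\top x=x''.
\]
Apply Lemma~\ref{lem:sim} with $\delta$ so small that $\delta\|T_j\|<1$ for all $j$. By \eqref{eq:lin},
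\begin{equation}\label{eq:read}
\eta^\top x_n=\begin{cases}\delta^{|\omega|+2}f(\omega),&\text{if $j_1\cdots j_n$ ends in $0\,\omega\,0$, with no $0$ in $\omega$},\\ 0,&\text{otherwise}.\end{cases}
\end{equation}

\emph{Step 2: the types.} We use the service times to enforce the block structure. There is one type for each $F_j$, with \emph{position} $0$ and frequency $1/((s+1)P)$. There is one type for each $G_t$, with position $t$ and frequency $1/P$. For $s=5$ this makes $s+P=66$ types. Put $r=c_*/P$, so that $0\leqslant r\leqslant K$, and put $D=4(2P+1)K$.

For a position $t$, let $t^-\in\{0,\ldots,P-1\}$ be its predecessor modulo $P$. A type with position $t$ has service time $Dt$ and preparation time $Y+Dt^-$, where $Y$ has the distribution $F_j$ or $G_t$ that belongs to the type. If $t_n$ is the position of the $n$-th customer, then
\[
X_n=Y_n+De_n,\qquad e_n=t_n^--t_{n-1}.
\]
Call $n$ a \emph{fault} if $e_n\neq0$.

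\emph{Step 3: suppose that there is a solution $\omega$.} Repeat periodically the blocks indexed by the string
\[
0^{n_0}\ \omega\ 0\,1^{n_1}\ 0\,2^{n_2}\cdots0\,s^{n_s}.
\]
Here the $n_j$ are large, and are chosen so that all indices occur equally often. A uniformly distributed phase turns this into a tied environment with the required frequencies and without faults. The initial wait does not affect $\ow$. So by \eqref{eq:read}, $\ow-r$ has the sign of
\[
-\delta^{|\omega|+2}+\sum_{j=1}^s\delta^{n_j+2}f(j^{n_j}).
\]
Since $\delta\|T_j\|<1$, this is negative for large $n_j$.

This environment is a function of a cyclic Markov chain. If the chain stays where it is with a small probability, it becomes aperiodic and keeps its stationary distribution. By \eqref{eq:sandwich} we then still have $\ow<r$.

\emph{Step 4: suppose that there is no solution.} Then \eqref{eq:read} is never negative. The total wait is largest when the initial wait is zero. So Lemma~\ref{lem:sim} shows that $\Phi\geqslant kc_*=rkP$ for every word made of $k$ complete blocks.

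Take any tied environment with the given frequencies, and let $\kappa_n$ be the number of faults among $1,\ldots,n$. The other indices form at most $\kappa_n+1$ intervals. In each interval $X_k=Y_k$, and the positions advance cyclically. Remove the two end points of each interval, and then the incomplete blocks at both ends. This removes at most $2P$ indices per interval.

In \eqref{eq:S} we may combine optimal sets for the trimmed intervals with either the even or the odd faults at which $X_k>0$. Since $X_k^+\geqslant De_k^+$, conditioning on the environment gives
\[
\e[S_n]\geqslant r\,\e\bigl[n-\kappa_n-2P(\kappa_n+1)\bigr]+\frac D2\sum_{k=1}^n\e[e_k^+].
\]
Let $\varphi=\p[e_1\neq0]$. The positions are uniformly distributed, so $\e[e_1]=0$. Hence $\e[e_1^+]=\frac12\e|e_1|\geqslant\varphi/2$. Dividing by $n$ and letting $n\to\infty$, we obtain
\[
\ow\geqslant r+\varphi\bigl(D/4-(2P+1)r\bigr)\geqslant r .
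\]

In each of the three classes of environments, therefore, $\ow<r$ can be achieved if and only if the correspondence problem has a solution.
\end{proof}

\begin{remark}[Approximation]
Theorem~\ref{th:undec} concerns the exact optimum. Minimising $\e[S_n]$ over the shift-consistent laws of $(Z_0,\ldots,Z_n)$ with the given frequencies is a finite linear programme, and each such law extends to a stationary sequence. By \eqref{eq:sandwich}, the programme determines the optimal mean wait within a factor $1+1/n$.
\end{remark}

\end{document}
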